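# Worst-Case Complexity of Multiplicative Penalty Updates: Quadratically Constrained Quadratic Program

Claude

*Autonomous unpublished manuscript*

***Abstract*—The penalty parameters of the alternating direction method of multipliers (ADMM) for a quadratically constrained quadratic program (QCQP) can be tuned by repeatedly multiplying each parameter by the norm of its constraint. The same iteration underlies Lawson's algorithm, iteratively reweighted least squares, and the discretized Physarum dynamics. We analyze its worst-case behavior as a function of a damping step $h$. For feasible, strictly convex problems with $m$ constraints and $0<h<1$, we bound the constraint violation of an explicit average of the iterates in closed form. The bound contains no condition number. It is asymptotically attained with one extra constraint, by problems whose dimension grows with the iteration count. Given an upper bound on the optimal value, the step $h=\epsilon/m$ yields accuracy $O(\epsilon)$ in $O(m\epsilon^{-2}\log(m/\epsilon))$ iterations. Large steps fail on an elementary model predictive control problem. For an input-constrained integrator with horizon $N$, the undamped update needs $2^{2^{\Omega(N)}}$ iterations to reach constant accuracy from any initial parameters not exceeding $N$. From small initial parameters, the damped update needs $\exp(\Omega(hN/\log N))$ iterations. We also prove analogous upper and lower bounds for $\ell_1$ minimization, with a step that does not depend on the entries of the matrix.**

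***Index Terms*—Computational complexity, iteratively reweighted least squares, optimization methods, predictive control.**

## I. Introduction

The speed of the alternating direction method of multipliers (ADMM) is governed by its penalty parameters [3]. Optimal constant values are known for some classes of quadratic programs [10], and rules that adapt one parameter per constraint are an active topic in embedded optimization [17].

For convex quadratically constrained quadratic programs (QCQPs), Nguyen [14] proposed to use the optimal Lagrange multipliers as penalty parameters. To estimate them, one solves a weighted least-squares problem, multiplies each weight by the norm of its constraint, and repeats. Convergence is proved in [14] for one constraint. For several constraints, it is stated by analogy that the iteration converges, and that it is fast while far from the solution. This matters in model predictive control (MPC), where only a few updates can be afforded.

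The iteration has a long history elsewhere. In Chebyshev approximation it is Lawson's algorithm [11], [15], whose asymptotic linear rate was studied in [5]. In $\ell_1$ minimization it is iteratively reweighted least squares (IRLS) without smoothing. Straszak and Vishnoi [16] showed that damping IRLS with a step $h$ gives the Euler discretization of the Physarum dynamics. They proved convergence for steps that shrink with the largest subdeterminant of the matrix, and such steps can be exponentially small in the size of the input. Other complexity guarantees modify the iteration, by keeping the weights away from zero [2], [6] or by never decreasing them [7].

In this article, we ask for which steps the unmodified iteration is efficient. We obtain three results.

The first is a closed-form guarantee for every feasible, strictly convex QCQP with $m$ constraints and every step $0<h<1$. As the number of iterations grows, the guaranteed constraint level of an explicit average of the iterates tends to

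$$\frac1m\sum_{j=0}^{m-1}(1-h)^{-j},$$

where level one means feasibility. Up to one extra constraint, the guarantee is asymptotically exact over problems of unrestricted dimension and conditioning. Thus the right step for a violation of order $\epsilon$ is of order $\epsilon/m$.

The second result concerns MPC of a scalar integrator with a bounded input and horizon $N$. From any initial parameters not exceeding $N$, the update of [14] needs a number of iterations that is doubly exponential in $N$. From small initial parameters, any fixed damping still needs $\exp(\Omega(N/\log N))$ iterations, even if the data are perturbed by an inverse-polynomial amount. The boundary between polynomial and superpolynomial complexity therefore lies at $h\approx1/m$, up to a factor $\log^2m$.

The third result transfers the guarantee and the exponential lower bounds to $\ell_1$ minimization. To the best of our knowledge, it gives the first guarantee for the unmodified damped iteration on arbitrary matrices in which neither the step nor the iteration count depends on the entries. It also gives doubly exponential lower bounds for undamped IRLS and Lawson's algorithm.

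All statements are in exact arithmetic. They concern the parameter iteration, and not the ADMM stage that follows it in [14].

Section II sets up the problem. Section III gives the guarantee and its tightness. Sections IV and V treat MPC and $\ell_1$ minimization. Section VI concludes, and the longer proofs are in the Appendix.

Notations: We write $\overline{1,m}$ for $\{1,\ldots,m\}$, and $\|\cdot\|$ for the Euclidean norm. For a parameter sequence $\gamma(k)$, we put $\Gamma(k)=\sum_i\gamma_i(k)$ and $\gamma_{\min}=\min_i\gamma_i(0)$. We use the convention $0/0=0$.

## II. Problem Formulation and Preliminaries

### A. Problem Formulation

Let $H\succ0$ and $Q_i=L_i^TL_i\succeq0$. Consider

$$\min_x\ J(x)\quad\text{s.t. } r_i(x)\le1,\ \forall i=\overline{1,m} \tag{1}$$

where

$$J(x)=\tfrac12(x+H^{-1}f)^TH(x+H^{-1}f),\qquad r_i(x)=\|L_i(x+b_i)\|.$$

The cost is $\frac12x^THx+f^Tx$, shifted so that its unconstrained minimum is zero. We assume that (1) is feasible, and denote its optimal value by $J^*$. For $\gamma\ge0$, the dual function

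$$V(\gamma)=\min_x\Big\{J(x)+\frac12\sum_{i=1}^m\gamma_i\big(r_i(x)^2-1\big)\Big\} \tag{2}$$

satisfies $V(\gamma)\le J^*$.

### B. Multiplicative Update of the Penalty Parameters

Starting from $\gamma(0)>0$, let

$$x(k)=-\Big(H+\sum_i\gamma_i(k)Q_i\Big)^{-1}\Big(f+\sum_i\gamma_i(k)Q_ib_i\Big) \tag{3}$$

be the minimizer in (2), and put $r_i(k)=r_i(x(k))$. The update with step $0<h\le1$ is

$$\gamma_i(k+1)=\big(1-h+h\,r_i(k)\big)\gamma_i(k). \tag{4}$$

The undamped case $h=1$ is the scheme (92), (95) of [14]. Some of our lower bounds hold for more general rules

$$\gamma_i(k+1)=\phi(r_i(k))\,\gamma_i(k),\qquad\phi:[0,\infty)\to[0,\infty). \tag{5}$$

The next lemma is the usual majorization property of reweighted least squares; see, e.g., [8].

*Lemma 1:* Under (3), (4), $V(\gamma(k))$ is nondecreasing.

*Proof:* Let $y_i=\gamma_i(k)L_i(x(k)+b_i)$. By stationarity, $x(k)$ minimizes the convex function $J(x)+\sum_iy_i^TL_i(x+b_i)$. Call the minimum $D$. The inequality $\frac t2\|z\|^2\ge y^Tz-\frac{\|y\|^2}{2t}$ gives

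$$V(\gamma)\ge D-\frac12\sum_i\Big(\frac{\|y_i\|^2}{\gamma_i}+\gamma_i\Big)$$

with equality at $\gamma=\gamma(k)$. The $i$th summand is convex in $\gamma_i$ and is smallest at $\gamma_i=\|y_i\|$. Since $\gamma_i(k+1)$ lies between $\gamma_i(k)$ and $\|y_i\|$, the claim follows. □

## III. Worst-Case Accuracy and Optimal Step

### A. A Guarantee Without Condition Number

For $0<h<1$ and $\lambda\ge0$, define

$$c=\frac h{1-h},\qquad\bar\ell=\lambda+\ln(1+c),\qquad\psi(t)=\frac t{e^t-1}$$

with $\psi(0)=1$, and

$$\mu=\frac1{\psi(m\bar\ell)},\qquad\varrho(m,h,\lambda)=\frac{\mu\bar\ell}c=\frac{1-h}{mh}\Big(\frac{e^{m\lambda}}{(1-h)^m}-1\Big). \tag{6}$$

A constraint whose parameter has become tiny can have a huge residual, so the plain average of the iterates is difficult to control. Algorithm 1 leaves (3), (4) unchanged, and gives less weight to such iterates when averaging.

**Algorithm 1: Damped Multiplicative Update.**

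**Require:** $H,f,Q_i,b_i$, $\gamma(0)>0$, $0<h<1$, $K\ge1$
- **for** $k\leftarrow0$ to $K-1$ **do**
  - compute $x(k)$ by (3) and $\gamma(k+1)$ by (4)
  - $R(k)\leftarrow\max_ir_i(k)$
  - $\beta(k)\leftarrow\psi\big(\ln(1+cR(k))\big)$
- **return** $\gamma(K)$ and $\bar x=\sum_k\beta(k)x(k)\big/\sum_k\beta(k)$

*Lemma 2:* Suppose that $\gamma_i(K)\le e^{\lambda K}\gamma_i(0)$ for all $i$. Then

$$\sum_{k=0}^{K-1}\beta(k)\ge\frac K\mu,\qquad r_i(\bar x)\le\varrho(m,h,\lambda),\ \forall i=\overline{1,m}.$$

If moreover $0<\epsilon\le\frac14$, $h=\epsilon/m$ and $\lambda\le h\epsilon$, then $\mu\le1+1.2\epsilon$ and $\varrho(m,h,\lambda)\le1+2.5\epsilon$.

*Proof:* Let $\ell(r)=\ln(1+cr)$. The logarithm of the factor in (4) is $\ell(r_i(k))-\ln(1+c)$. Hence

$$\frac1K\sum_k\ell(r_i(k))\le\bar\ell,\qquad\frac1K\sum_k\ell(R(k))\le m\bar\ell \tag{7}$$

where the second inequality uses $\ell(R(k))\le\sum_i\ell(r_i(k))$.

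The function $\psi(t)=\frac t2\coth\frac t2-\frac t2$ is convex and decreasing. Jensen's inequality and (7) give $\sum_k\beta(k)\ge K\psi(m\bar\ell)$.

Since $\ell$ is concave and $\ell(0)=0$,

$$\ell(r_i(k))\ge\frac{\ell(R(k))}{R(k)}\,r_i(k)=c\beta(k)r_i(k).$$

Thus $\sum_k\beta(k)r_i(k)\le K\bar\ell/c$. Convexity of $r_i$ yields $r_i(\bar x)\le\mu\bar\ell/c$.

Under the last assumptions, $\bar\ell\le c(1+\epsilon)$, so $m\bar\ell\le5\epsilon/3$. On $[0,1]$ one has $1/\psi(t)\le1+(e-2)t$. Therefore $\mu\le1+1.2\epsilon$ and $\varrho\le(1+\epsilon)\mu\le1+2.5\epsilon$. □

*Theorem 1:* Apply Algorithm 1 to a feasible problem (1). Let

$$\Lambda=\ln\frac{\Gamma(0)+hKJ^*}{\gamma_{\min}} \tag{8}$$

and take $\lambda=\Lambda/K$ in (6). Then

$$\max_ir_i(\bar x)\le\varrho(m,h,\Lambda/K),\qquad J(\bar x)\le\mu\Big(V(\gamma(K))+\frac{\Gamma(0)}{hK}\Big). \tag{9}$$

*Proof:* Using $\frac12(r^2-1)\ge r-1$ and (4),

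$$J(x(k))\le V(\gamma(k))-\sum_i\gamma_i(k)(r_i(k)-1)=V(\gamma(k))-\frac{\Gamma(k+1)-\Gamma(k)}h.$$

Summing over $k$ and applying Lemma 1,

$$\sum_{k=0}^{K-1}J(x(k))+\frac{\Gamma(K)}h\le KV(\gamma(K))+\frac{\Gamma(0)}h. \tag{10}$$

Since $J\ge0$ and $V\le J^*$, we get $\Gamma(K)\le\Gamma(0)+hKJ^*$. So Lemma 2 applies, and gives the first bound. Convexity of $J$ and $0<\beta(k)\le1$ give $J(\bar x)\le\frac\mu K\sum_kJ(x(k))$. The second bound now follows from (10). □

*Corollary 1:* Let $0<\epsilon\le\frac14$, and let $\bar J>0$ satisfy $\bar J\ge J^*$. Take $\gamma_i(0)=\bar J/m$, $h=\epsilon/m$ and $K\ge4m\epsilon^{-2}\ln(m/\epsilon)$. Then

$$\max_ir_i(\bar x)\le1+3\epsilon,\qquad J(\bar x)\le J^*+2\epsilon\bar J.$$

*Proof:* Put $T=hK$, so that $\Lambda\le\ln(m(1+T))$. The inequality $\ln(m(1+T))\le\epsilon T$ holds at $T=4\epsilon^{-1}\ln(m/\epsilon)$, because $z+4z\ln z\le z^4$ for $z=m/\epsilon\ge4$. By differentiation it holds for all larger $T$. Thus $\lambda\le h\epsilon$. The claim follows from Lemma 2, (9), and $1/T\le\epsilon/4$. □

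*Remark 1:* Theorem 1 needs no rank condition and no strict feasibility. The data $H,f,Q_i,b_i$ enter (8) only through $J^*$.

### B. Tightness

The next theorem shows that the expression (6) is forced by the iteration itself.

*Theorem 2:* Let $\phi$ be continuous and strictly increasing, with $\phi(1)=1$. Let $m\ge2$, $\lambda\ge0$ and $\varrho>1$ satisfy

$$\phi(m\varrho)\,\phi(0)^{m-1}<e^{m\lambda}. \tag{11}$$

Then there is $c_0>0$, depending only on $\phi,m,\lambda,\varrho$, with the following property. For every $K\ge1$, there are a strictly feasible problem (1) with $m+1$ constraints, $K+m+2$ variables and $J^*\le1/c_0$, and initial parameters in $[c_0K^{-2}e^{-\lambda K},1]$, such that under (3), (5):

1) every convex combination $x$ of $x(0),\ldots,x(K)$ has $\max_ir_i(x)\ge\varrho$;
2) $V(\gamma(k))\le J^*/2$ for all $k\le K$.

*Proof:* See Appendix A. □

For the update (4) with $h<1$, condition (11) is exactly $\varrho<\varrho(m,h,\lambda)$. The problems of Theorem 2 have $\Lambda\le\lambda K+O(\ln K)$.

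Now fix $m\ge3$, and let $K\to\infty$ with $\Lambda/K\le\lambda+o(1)$. By Theorems 1 and 2, the worst-case constraint level over problems with $m$ constraints lies asymptotically between

$$\varrho(m-1,h,\lambda)\quad\text{and}\quad\varrho(m,h,\lambda). \tag{12}$$

The lower bound holds for every choice of averaging weights. For $h=1$, condition (11) holds for all $\varrho$, so no finite level is guaranteed in this regime.

*Remark 2:* From (6), for every $0<h<1$,

$$\varrho(m,h,\lambda)\ge1+\frac{(m-1)h}2+\frac\lambda h.$$

For fixed $m$ and $h$ of order $\sqrt\lambda$, equality holds up to $O(\lambda)$ as $\lambda\to0$. To first order, the guarantee is therefore minimized by

$$h^*=\sqrt{\frac{2\Lambda}{(m-1)K}}$$

and the resulting violation is $\sqrt{2(m-1)\Lambda/K}$. In the regime of (12), no constant step guarantees a violation below $\sqrt{2(m-2)\lambda}$.

### C. Connection to Earlier Works

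The analyses in [1] and [16] take the step small enough for the data at hand, so that the discrete iteration tracks the continuous Physarum dynamics. Lemma 2 needs no a priori bound on the residuals. It allows arbitrarily large ones, and uses (7) to limit how often they occur.

Giving less weight to iterates with a large residual is a known device in multiplicative-weights methods [9], and such iterates are discarded altogether in [4] and [7]. The logarithmic weights in Algorithm 1 are chosen to give the exact expression (6).

Methods that change the iteration can be faster. The thresholded IRLS of [7] needs $\tilde O(m^{1/3}\epsilon^{-2/3}+\epsilon^{-2})$ solves for $\ell_1$ and $\ell_\infty$ regression. An accelerated method for maxima of least-squares losses is given in [13]. We do not improve those bounds. Our results determine the behavior of the classical iteration, and show why such modifications are needed.

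## IV. Application to Model Predictive Control

The problems of Theorem 2 become large and ill conditioned as $K$ grows. We now show that large steps also fail on a textbook problem. Consider

$$\min_\nu\ \frac12\sum_{t=1}^N\chi_t^2\quad\text{s.t. }\chi_t=\chi_{t-1}+\nu_t,\ \ |\nu_t|\le1,\ \ \chi_0=N. \tag{13}$$

This is (1) with $x=\nu$, $m=N$ and $r_t=|\nu_t|$. The matrix $H$ satisfies $\frac14I\preceq H\preceq N^2I$. The optimal input is $\nu_t=-1$, and $J^*=N(N-1)(2N-1)/12$.

The parameters approach their optimal values along a front that moves through the horizon. While the front waits at one stage, the parameters ahead of it decay. The next stage therefore takes longer to recover. The following lemma quantifies this effect. Put

$$\delta_j(k)=\max_{t\ge j}\gamma_t(k).$$

*Lemma 3:* Let $N$ be a multiple of 16, let $M\ge2$, and let $\phi$ be nondecreasing. Suppose that (5) holds for $t=\overline{1,N}$ with $0\le r_t(k)\le M$, and that $\delta_{N/16}(0)\le M^{-4}$. Then $\delta_{N/8}(k)\le M^{-2}$ for all $k\le T$ in each of the following cases.

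1) $\phi(r)=r$, and $r_t(k)\le M\delta_j(k)$ whenever $t>j$. Here $T=2^{2^{N/16}}$.
2) $\phi(M)\le M^2$ and $\phi(\frac12)\le1-\frac h2$ for some $0<h\le1$. Moreover, $r_t(k)\le\frac12$ whenever $t>j$ and $\delta_j(k)\le M^{-2}$. Here $T=\big(1+\frac h{4\ln M}\big)^{N/16}$.

*Proof:* See Appendix B. □

*Theorem 3:* Consider (13), with $N$ a sufficiently large multiple of 16. In each case below, every convex combination of the iterates $x(k)$, $k\le T$, has an input of magnitude at least 7. Moreover, $V(\gamma(k))\le J^*/2$ for all $k\le T$.

1) The update is undamped, $\gamma(0)\in(0,N]^N$ is arbitrary, and
$$T=2^{2^{N/16}}.$$
2) The update is (4) with $0<h\le1$, the initial parameters satisfy $\gamma_t(0)\le N^{-4}$ for $t\ge N/16$, and
$$T=\exp\Big(\frac{hN}{128\ln N}\Big).$$

Case 2 also holds for every nondecreasing rule (5) with $\phi(N)\le N^2$ and $\phi(\frac12)\le1-\frac h2$.

*Proof:* See Appendix C. □

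*Remark 3:* Take $\gamma_t(0)=N^{-4}$ for all $t$. By Theorem 3, a polynomial iteration count requires $h=O(\ln^2N/N)$. By Theorem 1, for fixed $\epsilon$, the step $h=\epsilon/N$ reaches accuracy $O(\epsilon)$ from the same start in $O(N\ln N)$ iterations.

*Remark 4:* It is known that an undamped weight can be trapped at zero by a residual that vanishes exactly [8], [15], [16]. In case 1 of Theorem 3, no parameter ever vanishes. The delay instead compounds along the horizon. A cascade of this general kind also drives the lower bound for softmax policy gradient methods in [12].

The exponential bound does not rely on the exact structure of (13).

*Corollary 2:* There is an absolute constant $C$ such that the following holds for all sufficiently large multiples $N$ of 16. Perturb the data $H,f,Q_t,b_t$ of (13) entrywise by at most $N^{-C}$, keeping $H$ symmetric and $Q_t\succeq0$. Run (4) with $0<h\le1$ from positive parameters not exceeding $(2N)^{-4}$. Then every convex combination $x$ of the iterates with $k\le\exp(hN/(128\ln2N))$ has $\max_tr_t(x)\ge6$.

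*Proof:* See Appendix C. □

## V. Application to $\ell_1$ Minimization

Let $A\in\mathbb R^{n\times m}$ have full row rank and columns $a_i$, and let $b\ne0$. Consider

$$U^*=\min\{\|y\|_1:Ay=b\}. \tag{14}$$

Damped IRLS, or the discretized Physarum dynamics, is

$$y(k)=\arg\min_{Ay=b}\sum_i\frac{y_i^2}{\gamma_i(k)},\qquad\gamma_i(k+1)=(1-h)\gamma_i(k)+h|y_i(k)|. \tag{15}$$

A zero weight forces the corresponding entry of $y$ to vanish. Iteration (15) is (3), (4) with the linear cost $-b^Tx$ and $r_i(x)=|a_i^Tx|$, since $y_i(k)=\gamma_i(k)a_i^Tx(k)$. Define

$$U(k)=\frac12\sum_i\Big(\frac{y_i(k)^2}{\gamma_i(k)}+\gamma_i(k)\Big).$$

For this problem the guarantee holds for the last iterate.

*Theorem 4:* Let $0<\epsilon\le\frac14$, $h=\epsilon/m$, $\gamma(0)>0$, and

$$\Lambda_1=\ln\frac{2U(0)}{\min\{U^*,\gamma_{\min}\}}.$$

Then $\|y(K)\|_1\le(1+6\epsilon)U^*$ for every $K\ge2m\Lambda_1/\epsilon^2$.

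In particular, let $y_0$ be the solution of $Ay=b$ with least Euclidean norm. If $\gamma_i(0)=\|y_0\|/\sqrt m$, then $\Lambda_1=\ln(2m)$ for every $A$ and $b$.

*Proof:* See Appendix D. □

For the lower bounds, consider the network problem

$$\min\ \sum_{t=1}^N\big(|u_t|+N|p_t|\big)\quad\text{s.t. }p_t+u_t-u_{t+1}=1,\ \ t=\overline{1,N} \tag{16}$$

with $u_{N+1}=0$. Each of $N$ customers is served either along a shared line or by a private link of cost $N$. This is (14) with $y=(u,Np)$ and $m=2N$. Denote the weight of $u_t$ by $\gamma_t$, and the weight of $Np_t$ by $N\pi_t$.

*Theorem 5:* Let $N$ be a sufficiently large multiple of 16, let $M=32N^3$, and let $\pi_t(0)=1$. The iterates of (15) on (16) satisfy $\|y(k)\|_1\ge\frac32U^*$ for all $k\le T$ in each of the following cases.

1) $h=1$, $\gamma_t(0)=1$, and $T=2^{2^{N/16}}$.
2) $0<h\le1$, $\gamma_t(0)=M^{-4}$, and $T=\exp(hN/(128\ln M))$.

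*Proof:* See Appendix E. □

In case 2 one has $\Lambda_1=O(\ln m)$. Hence the order $1/m$ of the step in Theorem 4 cannot be increased by more than a factor $O(\ln^2m)$ without losing polynomial complexity.

*Remark 5:* Lawson's algorithm for $\min\{\max_i|a_i^Tx|:b^Tx=1\}$ generates the weights of (15) with $h=1$, up to normalization. The optimal value is $1/U^*$. Lawson's lower estimate of it is the weighted root-mean-square residual

$$\Big(\Gamma(k)\sum_i\frac{y_i(k)^2}{\gamma_i(k)}\Big)^{-1/2}\le\frac1{\|y(k)\|_1}.$$

By Theorem 5, this estimate is at most two thirds of the optimum for doubly exponentially many iterations. To obtain uniform initial weights, repeat each private column $N$ times. The iteration is unchanged, and the bound becomes $2^{2^{\Omega(\sqrt m)}}$ with $m=N+N^2$.

## VI. Conclusion

We analyzed the multiplicative update that is used to select ADMM penalty parameters for convex QCQPs. With a step of order $\epsilon/m$, it has a polynomial guarantee that contains no condition number. The bound on the constraint violation is asymptotically exact, up to one constraint. Without damping, the update takes doubly exponential time on an input-constrained integrator. The guarantee and the exponential lower bounds carry over to $\ell_1$ minimization.

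Two gaps remain open: the difference between $m-1$ and $m$ in (12), and the factor $\ln^2N$ in Remark 3.

## Appendix

### A. Proof of Theorem 2

One constraint acts as a clock. As its parameter decays, it passes a large residual cyclically among the other $m$ constraints. By (11), each of these loses enough weight while waiting to remain negligible.

*Step 1: Constants.* By continuity, choose $Z>m\varrho$ and $0<\sigma<1$ such that $Z/m-\sigma\ge\varrho$ and $\phi(Z+\sigma)\phi(\sigma)^{m-1}<e^{m\lambda}$. Put

$$G=\max\{0,\ln\phi(Z+\sigma)-\lambda\},\qquad g=\lambda-\ln\phi(\sigma)>0.$$

Then $G<(m-1)g$. Choose $d>0$ with $2Ze^{-d}\le\sigma/2$. Choose $W>2d$ large and $0<\theta<1$ small, so that

$$\Theta=\frac{mG}{1-\theta}-\frac{(m-1)(G+g)(1-2d/W)}{1+\theta}<0.$$

Choose $\bar r\in(0,1)$ so close to one that $\eta=-\ln\phi(\bar r)>0$ satisfies

$$2\eta\le W,\qquad\Theta W/\eta+m(G+g)\le-mW. \tag{17}$$

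Choose $0<\alpha<1$ with $\alpha\le(Z/m-1)^2/4$, so small that

$$(1-\theta)\eta\le-\ln\phi(r)\le(1+\theta)\eta\quad\text{for }\frac{\bar r}{1+\alpha}\le r\le\sqrt{\bar r^2+4\alpha}. \tag{18}$$

Finally, choose $\kappa>0$ with $Z^2\sqrt{\kappa/\alpha}\le\sigma/4$. None of these constants depends on $K$.

*Step 2: The problem.* Let $S=K+m$. The variables are $\xi_1,\ldots,\xi_S,v,s$, and we set $\xi_0=0$, $\xi_{S+1}=1$. Define

$$J=\frac{\alpha^2}{2S}\sum_{a=1}^Se^{-aW}\xi_a^2+\frac12(v-\bar r)^2+\frac12s^2,\qquad r_0^2=v^2+\frac\alpha S\sum_{a=1}^S(1-\xi_a)^2.$$

For $i=\overline{1,m}$, let $r_i=|z_i|$, where

$$z_i=Z\sum_{\substack{0\le a\le S\\a\equiv i\ (\mathrm{mod}\ m)}}(\xi_{a+1}-\xi_a)-s.$$

These functions have the form (1), and

$$\sum_{i=1}^mz_i=Z-ms. \tag{19}$$

The point $\xi_a=\min\{a/m,1\}$, $v=0$, $s=Z/m$ is strictly feasible and has cost at most $1+Z^2$. By (19), feasibility forces $s\ge Z/m-1$. Hence $2\alpha\le J^*\le1+Z^2$.

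Let $\bar n=\frac{mW}{(1-\theta)\eta}+1$ and $C_1=mW+G\bar n$. Take

$$\gamma_0(0)=\alpha,\qquad\gamma_i(0)=\kappa\alpha S^{-2}e^{-C_1-\lambda K},\ \ i=\overline{1,m}.$$

Since $S\le(m+1)K$, these parameters lie in the required range.

Write $\gamma_0(k)=\alpha e^{-\tau(k)}$. We prove by induction that, for $k\le K$,

$$0\le\tau(k)\le kW,\qquad\gamma_i(k)\le\kappa\gamma_0(k)/S^2,\ \ i=\overline{1,m}. \tag{20}$$

This holds for $k=0$.

*Step 3: One iteration.* Assume (20) at iteration $k$, and drop the index $k$. The minimizer $\hat x$ of $F=J+\frac12\gamma_0r_0^2$ is

$$\hat\xi_a=\frac1{1+e^{\tau-aW}},\qquad\hat v=\frac{\bar r}{1+\gamma_0},\qquad\hat s=0.$$

The $\hat\xi_a$ increase with $a$. So the corresponding $\hat z_i$ are nonnegative, and they sum to $Z$.

Optimality of the true iterate $x$ gives $F(x)-F(\hat x)\le\frac12\sum_{i\ge1}\gamma_i\hat z_i^2$. Therefore

$$\frac{\alpha\gamma_0}S\|\xi-\hat\xi\|^2+s^2\le\frac{Z^2\kappa\gamma_0}{S^2}.$$

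Each $\xi_a$ enters $z_i$ with coefficient $0$ or $\pm Z$. By the choice of $\kappa$,

$$|s|\le\sigma/4,\qquad|z_i-\hat z_i|\le Z\sqrt S\,\|\xi-\hat\xi\|+|s|\le\sigma/2. \tag{21}$$

Also $v=\hat v$ and $\|\xi-\hat\xi\|\le1$, so $r_0$ lies in the range of (18). Thus $\tau$ increases by an amount in $[(1-\theta)\eta,(1+\theta)\eta]$. By (17), this gives the first part of (20) at the next iteration.

Call the iteration *quiet for $i$* if $\tau\in[aW+d,(a+1)W-d]$ for some $a\not\equiv i\pmod m$. In that case $\hat\xi_{a+1}-\hat\xi_a\ge1-2e^{-d}$. Hence $\hat z_i\le\sigma/2$, and $r_i\le\sigma$. In every iteration, $r_i\le Z+\sigma$. It follows that $\ln\gamma_i(k)-\lambda k$ changes by at most $-g$ in a quiet iteration, and by at most $G$ in any other.

*Step 4: One cycle.* Assume (20) at all iterations before $k$. A cycle consists of the iterations for which $\tau$ lies in an interval $[qmW,(q+1)mW)$ with $q$ an integer. A cycle contains at most $\bar n$ iterations. In a completed cycle, at least

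$$(m-1)\Big(\frac{W-2d}{(1+\theta)\eta}-1\Big)$$

of them are quiet for $i$. By (17), the change of $\ln\gamma_i(k)-\lambda k$ over a completed cycle is at most

$$\Theta W/\eta+m(G+g)\le-mW.$$

The unfinished cycle contributes at most $G\bar n$. There are $\lfloor\tau(k)/(mW)\rfloor$ completed cycles, so

$$\gamma_i(k)\le\gamma_i(0)e^{\lambda k+C_1-\tau(k)}\le\kappa\gamma_0(k)/S^2.$$

This completes the induction.

*Step 5: Conclusion.* By (21), every convex combination of $x(0),\ldots,x(K)$ has $|s|\le\sigma$. Then (19) gives $\max_ir_i\ge Z/m-\sigma\ge\varrho$.

Evaluating the Lagrangian at $\xi_1=\cdots=\xi_S=0$, $v=\bar r$, $s=0$ gives

$$V(\gamma(k))\le\tfrac12\alpha^2+\tfrac12Z^2\kappa\alpha\le\alpha\le J^*/2.\qquad\square$$

### B. Proof of Lemma 3

Let $E_j(k)=-2-\log_M\delta_j(k)$, with the value $+\infty$ allowed. It is nondecreasing in $j$. We must show that $E_{N/8}(k)\ge0$ for $k\le T$.

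We construct times $k_q$ and numbers $d_q$ such that, with $j=N/16+q$,

$$E_j(k_q)\ge d_q,\qquad E_j(k)\ge0\ \text{ for }k\le k_q.$$

The hypothesis gives this for $k_0=0$ and $d_0=2$.

*Case 1.* One has

$$E_j(k+1)\ge E_j(k)-1,\qquad E_{j+1}(k+1)\ge E_{j+1}(k)+E_j(k)+1.$$

Thus $E_j(k_q+l)\ge d_q-l\ge0$ for $0\le l\le d_q$. Summing the second inequality over these iterations, we may take

$$k_{q+1}=k_q+d_q+1,\qquad d_{q+1}=d_q+\tfrac12(d_q+1)(d_q+2).$$

Then $d_1=8$ and $d_{q+1}/2\ge(d_q/2)^2$. Hence $d_q\ge2^{2^q}$. For $q=N/16$, the quantity $E_{N/8}$ stays nonnegative up to time $k_q+d_q\ge T$.

*Case 2.* Now $E_j$ falls by at most two per iteration. It is therefore nonnegative during the $\lfloor d_q/2\rfloor+1$ iterations starting at $k_q$. In each of them, $\delta_{j+1}$ is multiplied by at most $1-h/2$, so $E_{j+1}$ gains at least $h/(2\ln M)$. We may take

$$k_{q+1}=k_q+\lfloor d_q/2\rfloor+1,\qquad d_{q+1}=d_q\Big(1+\frac h{4\ln M}\Big).$$

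For $q=N/16$, the quantity $E_{N/8}$ stays nonnegative up to time $k_q+\lfloor d_q/2\rfloor\ge\lfloor T\rfloor$. □

### C. Proofs of Theorem 3 and Corollary 2

For (13), the iterate (3) minimizes $\sum_t\chi_t^2+\sum_t\gamma_t(\chi_t-\chi_{t-1})^2$ with $\chi_0=N$. Replacing $\chi$ by $|\chi|$ does not increase this function, so $\chi\ge0$ by uniqueness. Stationarity reads

$$\gamma_t(\chi_{t-1}-\chi_t)=\sum_{l\ge t}\chi_l. \tag{22}$$

Hence $\chi_t$ is nonincreasing. If $\gamma>0$, then (22) shows that all $\chi_t$ and all $r_t$ are positive. In general, (22) gives

$$r_t\le\chi_{t-1}\le N,\qquad\chi_j\le N\gamma_j,\qquad r_t\le N\delta_j\ \text{ for }t>j. \tag{23}$$

We also need a decay estimate. Suppose that $\gamma_t\le N$ for all $t$. Summing (22) over $t>a$ gives $\sum_{l>a}(l-a)\chi_l\le N\chi_a$. With $w=\lceil2\sqrt N\rceil$, monotonicity yields $\chi_{a+w}\le\chi_a/2$ whenever $a+w\le N$. Therefore

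$$\chi_t\le N2^{-\lfloor t/w\rfloor}. \tag{24}$$

Next, let $j=N/8$ and suppose that $\delta_j\le N^{-2}$. By (23), $\chi_j\le1/N$. This inequality is preserved by convex combinations, and it forces

$$\max_t|\nu_t|\ge\frac{N-1/N}j\ge7.$$

Evaluate the Lagrangian at the trajectory that stays at $N$ and jumps to zero at time $j$. This gives

$$V(\gamma)\le\tfrac12(j-1)N^2+\tfrac12\gamma_jN^2\le N^3/16\le J^*/2.$$

*Case 1.* By (23) and (24), $\delta_{N/16}(1)\le N^{-4}$ for large $N$. Apply case 1 of Lemma 3 from iteration one, with $M=N$. At iteration zero, $\chi_{N/8}\le1/N$ by (24), and $V(\gamma(0))\le V(\gamma(1))$ by Lemma 1.

*Case 2.* By (23), case 2 of Lemma 3 applies with $M=N$. The stated value of $T$ follows from $\ln(1+z)\ge z/2$ on $[0,1]$. This proves Theorem 3.

For Corollary 2, take $C$ large. The perturbed problem has $H\succeq\frac18I$ and $r_t(0)\le\frac12$ at the point $x=0$. Lemma 1 gives

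$$-\tfrac12\Gamma(0)\le V(\gamma(k))\le J(0)-\tfrac38\Gamma(k).$$

So all parameters stay below a fixed polynomial in $N$.

For such parameters, the perturbed and unperturbed systems (3) have polynomially bounded data and uniformly bounded inverses. Their solutions, and the squared constraint functions on polynomially bounded sets, differ by at most $N^{C_2-C}$, where $C_2$ is an absolute constant. For $C$ large enough, the residual bounds in (23) therefore hold with an additive error of $\frac14$.

Case 2 of Lemma 3 now applies with $M=2N$. During the resulting time interval, every iterate satisfies $\sum_{t\le N/8}\nu_t\le1-N$. Every convex combination thus has an entry of magnitude at least 7, and a perturbed residual of at least 6. □

### D. Proof of Theorem 4

The proofs of Lemmas 1 and 2 apply to the linear cost, because the weights stay positive and $A$ has full row rank. Here $V(\gamma(k))=-U(k)$. Hence $U(k)$ is nonincreasing, and

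$$U^*\le\|y(k)\|_1\le U(k),\qquad\Gamma(k)\le2U(k),\qquad b^Tx(k)=2U(k)-\Gamma(k).$$

In particular, $\gamma_i(K)\le2U(0)$. Lemma 2 applies with $\lambda=\Lambda_1/K\le h\epsilon/2$. Together with weak duality, it gives

$$\sum_k\beta(k)\ge K/1.3,\qquad b^T\bar x\le(1+2.5\epsilon)U^*. \tag{25}$$

It remains to bound $b^T\bar x$ from below. Put

$$q(k)=\max\Big\{0,\ln\frac{\Gamma(k)}{U(k)}\Big\}\le\ln2,\qquad\omega(k)=1-e^{-q(k)}\le\tfrac12.$$

By (15),

$$\Gamma(k+1)\le(1-h)\Gamma(k)+hU(k)\le U(k)e^{q(k)}\big(1-h\omega(k)\big).$$

Taking logarithms gives

$$q(k+1)\le q(k)-h\omega(k)+\ln\frac{U(k)}{U(k+1)}$$

where we used that the right side is nonnegative, since $\omega(k)\le q(k)$. Summation yields

$$\sum_{k<K}\omega(k)\le\frac1h\ln\frac{2U(0)}{U^*}\le\frac{\epsilon K}2.$$

For $k<K$,

$$b^Tx(k)\ge U(k)\big(2-e^{q(k)}\big)\ge U(K)\big(1-2\omega(k)\big).$$

Averaging with the weights $\beta(k)\le1$ gives $b^T\bar x\ge(1-1.3\epsilon)U(K)$. With (25),

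$$\|y(K)\|_1\le U(K)\le\frac{1+2.5\epsilon}{1-1.3\epsilon}\,U^*\le(1+6\epsilon)U^*.$$

For the stated uniform start, $U(0)=m\gamma_{\min}$ and $U^*\ge\|y_0\|\ge\gamma_{\min}$. Thus $\Lambda_1=\ln(2m)$. □

### E. Proof of Theorem 5

The iterate is an electrical flow. With potentials $x_t$ and $x_0=0$,

$$u_t=\gamma_t(x_t-x_{t-1}),\qquad p_t=\pi_tx_t/N.$$

The weights $\gamma_t$ follow (4) with $r_t=|x_t-x_{t-1}|$. Set $\gamma_{N+1}=0$. Two properties hold at every iteration.

1) There is a feasible flow $(\tilde u,\tilde p)$ with $|\tilde u_t|\le\gamma_t$ and $|\tilde p_t|\le\pi_t$.
2) $|\pi_t-1|\le\gamma_t+\gamma_{t+1}$.

The first holds initially with $\tilde u=0$ and $\tilde p_t=1$. It is preserved by replacing $(\tilde u,\tilde p)$ with $(1-h)(\tilde u,\tilde p)+h(u,p)$. The second holds initially, and is preserved because $\big||p_t|-1\big|\le|u_t|+|u_{t+1}|$.

By the first property, every node is joined to node 0 by edges of positive weight. So the potentials are well defined. Let $g\ge0$ be the potentials for a single unit demand at node $t$. The corresponding electrical flow is acyclic, so it carries at most one unit on each edge. By symmetry of the grounded Laplacian and feasibility of $(\tilde u,\tilde p)$,

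$$0\le x_t=\sum_lg_l=\sum_l\big(\tilde u_l(g_l-g_{l-1})+\tilde p_lg_l\big)\le N+N^2.$$

Hence $r_t\le2N^2\le M$.

Suppose that $\delta_j\le\frac14$. For $t\ge j$, one has $|p_t-1|\le4N^2\delta_j$ and $|\pi_t-1|\le2\delta_j$. Since $x_t=Np_t/\pi_t$, it follows that $|x_t-N|\le16N^3\delta_j$. Thus

$$r_t\le M\delta_j\quad\text{for }t>j.$$

If $\delta_j>\frac14$, the same inequality follows from $r_t\le2N^2$. The residual hypotheses of Lemma 3 are therefore satisfied.

In case 2, Lemma 3 applies directly. In case 1, the numbers $\chi_t=N-x_t$ at iteration zero satisfy (22) with all weights equal to $N$. By (24), $\gamma_t(1)=|u_t(0)|\le M^{-4}$ for $t\ge N/16$ and large $N$. Lemma 3 then applies from iteration one.

In both cases, $|u_j(k)|\le1$ for $j=N/8$ and all $k\le T$. Summing the constraints of (16) over $t\ge j$ gives $\sum_{t\ge j}p_t\ge7N/8$. Hence $\|y(k)\|_1\ge7N^2/8$. Serving all customers along the shared line shows that $U^*\le N(N+1)/2$. The ratio exceeds $\frac32$ for $N\ge16$. □
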